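# On the Primal Characterization of the Augmented Lagrangian Dual for Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Boland and Eberhard on the augmented Lagrangian dual is false as stated, so it has no proof at full strength. We give a counterexample with three binary variables. The formula becomes correct when the penalty of a convex combination is charged on average, rather than at its worst point, and a limit is taken. We prove this by one separation argument, for every feasible mixed integer program with a finite LP bound and every penalty they allow. The limit can be dropped for bounded domains and for rational constraint matrices. In these two cases, and when the LP relaxation has a bounded optimal set, we also recover their attainment and strong duality conclusions.

## 1 Introduction

Lagrangian duality is a standard source of bounds in *Integer Programming* (IP). Its strength is explained by Geoffrion's theorem [5]: for rational data, the dual bound is obtained by convexifying the constraints that are kept and then imposing those that were relaxed. The *augmented* Lagrangian dual also penalizes violation of the relaxed constraints, and one would like a similar description of its bound.

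Boland and Eberhard [3, Theorem 1] proposed one. It convexifies the points whose violation is at most $\kappa$, charges the penalty for violation $\kappa$, and maximizes over $\kappa$. They deduced strong duality from it. Feizollahi, Ahmed and Sun [4] later gave a different primal characterization and another proof of strong duality, and the duality results have since been extended to nonlinear problems [1, 6, 7].

Our aim was a simpler proof of the theorem of [3]. That aim cannot be met, because the stated identity fails on an instance satisfying all of its hypotheses (Example 1). With irrational data, attainment of the maximum and strong duality can also fail under those hypotheses (Example 2).

In this paper we prove a corrected theorem of the same form (Theorem 1). It covers every instance admitted in [3], and it retains a finite maximizer $\kappa(\sigma)$ that decreases to zero as the penalty parameter $\sigma$ grows. The correction convexifies the penalty together with the variables, an idea we credit to [4]. The proof needs neither a minimax theorem nor continuity of set-valued maps.

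We then determine what remains of the original statement. Its right-hand side is always a lower bound on the dual value. Under a boundedness or rationality condition (Assumption 2), we show that its maximum is attained, characterize when it equals the dual value, and prove strong duality directly. No result of [3] or [4] is used in the proofs.

## 2 The Augmented Lagrangian Dual and Its Primal Forms

Consider the mixed integer program with real data

$$z^{IP}:=\sup\{cx \mid Ax=b,\ x\in X\},\qquad X:=\{x\in X^{LP}\mid x_i\in\mathbf Z\ \ \forall i\in J\},$$

where $X^{LP}:=\{x\in\mathbf R^n\mid x\ge0,\ Dx=d\}$ and $J\subseteq\{1,\dots,n\}$. Let $z^{LP}$ be the value obtained with $X^{LP}$ in place of $X$. As in [3], we assume throughout that $-\infty<z^{IP}\le z^{LP}<+\infty$. Fix $x^0\in X$ with $Ax^0=b$.

We use four textbook tools (see [11]): strict separation of a point from a closed convex set, Carathéodory's theorem, the Minkowski–Weyl theorem, and LP duality. The last is used in the following form. If $P$ is a polyhedron and $t=\sup\{cx\mid x\in P,\ Ax=b\}$ is finite, then some $\lambda$ satisfies $cx+\lambda(b-Ax)\le t$ on $P$. In particular, there is $\bar\lambda$ with

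$$cx+\bar\lambda(b-Ax)\le z^{LP}\qquad\text{for all }x\in X^{LP}.\tag{1}$$

For $\sigma\ge0$, the augmented Lagrangian relaxation and dual are

$$z_\sigma^{LR+}(\lambda):=\sup_{x\in X}\,[cx+\lambda(b-Ax)-\sigma\rho(b-Ax)],\qquad z_\sigma^{LD+}:=\inf_\lambda z_\sigma^{LR+}(\lambda).$$

Taking $\sigma=0$ gives the standard values $z^{LR}(\lambda)$ and $z^{LD}$.

**Assumption 1:** $\rho(u)=\psi(\|u\|)$ for some norm $\|\cdot\|$, where $\psi:\mathbf R_+\to\mathbf R_+$ is convex, $\psi(0)=0$, and $\psi(a)>0$ for $a>0$.

Then $\psi(a)/a$ is non-decreasing, and $\psi$ is a continuous increasing bijection of $\mathbf R_+$. These are exactly the penalties of [3, Assumption 1]. We call $v(x):=\|b-Ax\|$ the *violation* of $x$. Feasible points incur no penalty, so with (1) we have $z^{IP}\le z_\sigma^{LD+}\le z^{LP}$.

Define

$$K(\kappa):=\operatorname{conv}\{y\in X\mid v(y)\le\kappa\},\qquad G(\kappa):=\sup\{cx\mid Ax=b,\ x\in K(\kappa)\}.$$

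The assertion of [3, Theorem 1] is that, for every $\sigma>0$,

$$z_\sigma^{LD+}=\max_{\kappa\ge0}\,[G(\kappa)-\sigma\psi(\kappa)],\tag{2}$$

with a maximizer $\kappa(\sigma)\downarrow0$ as $\sigma\uparrow\infty$. Besides the assumptions above, it requires $A$ to have full row rank and at least one of the following to hold:

- (i) the optimal set of the LP relaxation contains no line;
- (ii) $A$ and $D$ are rational and the norm is the $l^\infty$ norm;
- (iii) $X$ is bounded.

**Example 1 (the identity fails).** Let $N\ge2$ be an integer, let the norm be the absolute value, and take

$$X=\{x\in\mathbf Z^3_+\mid x_1+x_2+x_3=1\},\qquad c=(1,1,0),\qquad A=(1,-N,0),\qquad b=0.$$

Conditions (i), (ii) and (iii) all hold. The points of $X$ are the unit vectors $e_1,e_2,e_3$, with violations $1,N,0$. We have $z^{IP}=0$ and $z^{LP}=1$.

For $\kappa<N$, every point of $K(\kappa)$ has $x_2=0$. Then $Ax=0$ forces $x=e_3$, so $G(\kappa)=0$. For $\kappa\ge N$ we have $K(\kappa)=X^{LP}$ and $G(\kappa)=1$. The right-hand side of (2) is therefore

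$$\max\{0,\ 1-\sigma\psi(N)\}.$$

On the other hand,

$$z_\sigma^{LR+}(\lambda)=\max\{1-\lambda-\sigma\psi(1),\ \ 1+N\lambda-\sigma\psi(N),\ \ 0\}.$$

The average of the first two terms with weights $N/(N+1)$ and $1/(N+1)$ does not depend on $\lambda$, and some $\lambda$ makes those two terms equal. Hence

$$z_\sigma^{LD+}=\max\Big\{0,\ 1-\sigma\,\frac{N\psi(1)+\psi(N)}{N+1}\Big\}.$$

Take $\sigma=1/\psi(N)$. Since $N\psi(1)\le\psi(N)$, the left-hand side of (2) is at least $(N-1)/(N+1)$, while the right-hand side is $0$. Thus (2) fails for every admissible $\psi$, and the error can approach the whole gap $z^{LP}-z^{IP}$. For $N=2$, $\psi(a)=a$ and $\sigma=1/2$, it reads $1/3=0$.

Replacing $A$ by $(N,-N,0)$ leaves $G$ unchanged, but the same calculation then gives $z_\sigma^{LD+}=0$ at $\sigma=1/\psi(N)$. So no formula involving only $G$, $\psi$ and $\sigma$ can give the dual value in general.

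**Example 2 (attainment and strong duality fail under (i)).** Take $X=\mathbf Z_+^3$ and maximize $-x_3$ subject to the relaxed constraint

$$2x_1-\sqrt2\,x_2+x_3=1.$$

Condition (i) holds, as it always does when $x\ge0$. The only feasible point is $(0,0,1)$, so $z^{IP}=G(0)=-1$, whereas $z^{LP}=0$.

The positive integer multiples of $\sqrt2$ are dense modulo $2$. Hence $X$ contains points with $x_3=0$ whose residuals $b-Ax$ are arbitrarily small and of either sign. Combining two with opposite signs gives $G(\kappa)=0$ for every $\kappa>0$. The supremum over $\kappa$ in (2) is thus $0$ and is not attained. The same points give $z_\sigma^{LR+}(\lambda)\ge0>z^{IP}$ for all $\lambda$ and $\sigma$, contrary to [3, Proposition 3].

Example 1 suggests the repair: each point in a convex combination should pay its own penalty. By a *mixture* we mean a finite convex combination $\sum_i\alpha_iy_i$ of points $y_i\in X$. Its *mean penalty* is $\sum_i\alpha_i\psi(v(y_i))$. Let $M(\kappa)$ be the set of points represented by a mixture of mean penalty at most $\psi(\kappa)$, and put

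$$g(\kappa):=\sup\{cx\mid Ax=b,\ x\in M(\kappa)\},$$

$$\bar g(\kappa):=\lim_{\varepsilon\downarrow0}\ \sup\{cx\mid v(x)\le\varepsilon,\ x\in M(\kappa+\varepsilon)\}.$$

The limit exists by monotonicity. From $K(\kappa)\subseteq M(\kappa)\subseteq X^{LP}$ and (1) we obtain

$$z^{IP}\le G(\kappa)\le g(\kappa)\le\bar g(\kappa)\le z^{LP}.\tag{3}$$

The corrected identity needs no further hypothesis. For the results that follow it, we replace (i)–(iii) by the next condition.

**Assumption 2:** Either $X$ is bounded, or the cone $V_0:=\{r\ge0\mid Dr=0,\ Ar=0,\ cr=0\}$ is generated by finitely many integer vectors.

The cone $V_0$ is the recession cone of the optimal set of the LP relaxation, so Assumption 2 holds if that set is bounded. It also holds if $A$ and $D$ are rational. Indeed, the cone $\{r\ge0\mid Dr=0,\ Ar=0\}$ then has finitely many integer generators. Each satisfies $cr\le0$, because $z^{LP}$ is finite, so those with $cr=0$ generate $V_0$.

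**Lemma 1** *Suppose Assumption 2 holds, and let $R\ge0$. There is a finite union of polytopes $Y\subseteq X$ such that, for each $x\in X$ with $v(x)\le R$ and $|cx|\le R$, some $y\in Y$ satisfies $Ay=Ax$ and $cy=cx$.*

**Lemma 2** *Suppose Assumptions 1 and 2 hold. Let $\kappa_q\to\kappa\in\mathbf R_+$, $Ax^q\to b$ and $cx^q\to t\in\mathbf R$.*

*(a) If $x^q\in K(\kappa_q)$ for all $q$, then some $\bar x\in K(\kappa)$ satisfies $A\bar x=b$ and $c\bar x\ge t$.*

*(b) If $x^q\in M(\kappa_q)$ for all $q$, and either $X$ is bounded or $A$ and $D$ are rational, then $g(\kappa)\ge t$.*

Both lemmas are proved in the Appendix. Only the last sentence of the following theorem depends on them.

**Theorem 1** *Suppose $-\infty<z^{IP}\le z^{LP}<+\infty$ and Assumption 1 holds. Then for every $\sigma>0$,*

$$z_\sigma^{LD+}=\max_{\kappa\ge0}\,[\bar g(\kappa)-\sigma\psi(\kappa)],\tag{4}$$

*and the maximum is attained. Any choice of maximizers $\kappa(\sigma)$ is non-increasing in $\sigma$ and satisfies*

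$$\psi(\kappa(\sigma))\le (z^{LP}-z^{IP})/\sigma,\tag{5}$$

*so $\kappa(\sigma)\downarrow0$ as $\sigma\uparrow\infty$. If $X$ is bounded, or if $A$ and $D$ are rational, then $\bar g=g$.*

**Proof.** Write $z:=z_\sigma^{LD+}$. Averaging the definition of $z_\sigma^{LR+}(\lambda)$ over a mixture gives

$$cx+\lambda(b-Ax)-\sigma\psi(\kappa+\varepsilon)\le z_\sigma^{LR+}(\lambda)\qquad\text{for all }x\in M(\kappa+\varepsilon).$$

Take the supremum over such $x$ with $v(x)\le\varepsilon$, let $\varepsilon\downarrow0$, and then take the infimum over $\lambda$. This yields $\bar g(\kappa)-\sigma\psi(\kappa)\le z$ for every $\kappa\ge0$.

To find a $\kappa$ giving equality, we show that $(0,z)$ lies in the closure of

$$C:=\operatorname{conv}\{(b-Ay,\ cy-\sigma\psi(v(y)))\mid y\in X\}.$$

Otherwise, strict separation gives $(\lambda,\beta)$ with $\lambda u+\beta t\le\beta z-1$ for all $(u,t)\in C$. At $(0,cx^0)\in C$ this says $\beta(z-cx^0)\ge1$. As $z\ge cx^0$, we get $\beta>0$. Dividing by $\beta$ gives $z_\sigma^{LR+}(\lambda/\beta)\le z-1/\beta$, contradicting the definition of $z$.

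There are therefore mixtures $x^q$, whose mean penalties we write as $\psi(\kappa_q)$, such that

$$Ax^q\to b\qquad\text{and}\qquad cx^q-\sigma\psi(\kappa_q)\to z.$$

By (1), $cx^q$ is bounded above. So $\kappa_q$ is bounded, and we may assume $\kappa_q\to\kappa$. For each $\varepsilon>0$, eventually $v(x^q)\le\varepsilon$ and $x^q\in M(\kappa+\varepsilon)$. Thus $\bar g(\kappa)\ge\lim_q cx^q=z+\sigma\psi(\kappa)$, which proves (4) with attainment.

By (3), a maximizer satisfies $z^{IP}\le z\le z^{LP}-\sigma\psi(\kappa(\sigma))$, which gives (5). For $\sigma<\sigma'$, adding the two inequalities that express optimality of $\kappa(\sigma)$ and $\kappa(\sigma')$ gives

$$(\sigma'-\sigma)\,[\psi(\kappa(\sigma))-\psi(\kappa(\sigma'))]\ge0.$$

Hence $\kappa(\sigma')\le\kappa(\sigma)$.

Finally, for any $\kappa\ge0$ choose $x^q\in M(\kappa+1/q)$ with $v(x^q)\le1/q$ and $cx^q\to\bar g(\kappa)$. In the bounded and rational cases, Lemma 2(b) gives $g(\kappa)\ge\bar g(\kappa)$, and (3) gives equality. ■

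One cannot replace $\bar g$ by $g$ in general. In Example 2 we have $g=G$, so the maximum would not be attained.

We now return to the original formula. Put $\hat z_\sigma:=\sup_{\kappa\ge0}[G(\kappa)-\sigma\psi(\kappa)]$.

**Proposition 1** *Suppose Assumption 1 holds and $\sigma>0$. Then $z^{IP}\le\hat z_\sigma\le z_\sigma^{LD+}$. If Assumption 2 also holds, then:*

*(a) the supremum defining $\hat z_\sigma$ is attained, and any choice of maximizers satisfies (5) and decreases to $0$ as $\sigma\uparrow\infty$;*

*(b) identity (2) holds if and only if there is a mixture $x$ of points with a common violation $\kappa$ such that $Ax=b$ and $cx-\sigma\psi(\kappa)=z_\sigma^{LD+}$.*

**Proof.** The inequalities follow from (3) and (4).

For (a), choose $\kappa_q\ge0$ and $x^q\in K(\kappa_q)$ with $Ax^q=b$ and $cx^q-\sigma\psi(\kappa_q)\to\hat z_\sigma$. Since $cx^q\le z^{LP}$, the $\kappa_q$ are bounded, and we may assume $\kappa_q\to\kappa$. Lemma 2(a) gives $\bar x\in K(\kappa)$ with $A\bar x=b$ and $c\bar x-\sigma\psi(\kappa)\ge\hat z_\sigma$. Equality must hold, so $\kappa$ is a maximizer. The bound (5) and monotonicity follow as in Theorem 1, with $G$ in place of $\bar g$.

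For (b), a mixture as described lies in $K(\kappa)$, so $\hat z_\sigma\ge z_\sigma^{LD+}$ and (2) holds. Conversely, suppose (2) holds. Write $\bar x$ as a mixture, with positive weights, of points of violation at most $\kappa$. If one of these violations were less than $\kappa$, then $\bar x\in M(\kappa')$ for some $\kappa'<\kappa$. Theorem 1 would give $z_\sigma^{LD+}\ge c\bar x-\sigma\psi(\kappa')>\hat z_\sigma$, a contradiction. So $\bar x$ is the required mixture. ■

Strong duality can be proved without any primal characterization.

**Proposition 2** *Suppose Assumptions 1 and 2 hold. There is $L\ge0$ such that*

$$cx\le z^{IP}+L\,v(x)\qquad\text{for all }x\in X.\tag{6}$$

*Consequently*

$$0\le z_\sigma^{LD+}-z^{IP}\le\sup_{a\ge0}\,[La-\sigma\psi(a)],\tag{7}$$

*and $z_\sigma^{LD+}\downarrow z^{IP}$ as $\sigma\uparrow\infty$.*

**Proof.** By (1), there is $L_0\ge0$ with $cx\le z^{LP}+L_0v(x)$ on $X$. So for each $\delta>0$, inequality (6) holds on $\{x\in X\mid v(x)\ge\delta\}$ with constant $L_0+(z^{LP}-z^{IP})/\delta$.

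This deals with the points having $v(x)\ge1$, and (6) is trivial when $cx\le z^{IP}$. The remaining points have $v(x)<1$ and $z^{IP}<cx\le z^{LP}+L_0$. By Lemma 1, it suffices to find a constant for each of finitely many polytopes $P\subseteq X$.

If $P$ contains no solution of $Ax=b$, then by compactness $v\ge\delta$ on $P$ for some $\delta>0$, and the first paragraph applies. Otherwise, LP duality gives $\lambda$ with

$$cx+\lambda(b-Ax)\le\max\{cy\mid y\in P,\ Ay=b\}\le z^{IP}\qquad\text{for all }x\in P,$$

and the dual norm of $\lambda$ serves as the constant. This proves (6).

Taking $\lambda=0$ in the relaxation gives (7). If $\varepsilon>0$ and $\sigma\ge L\varepsilon/\psi(\varepsilon)$, then $La-\sigma\psi(a)$ is at most $0$ for $a\ge\varepsilon$ and at most $L\varepsilon$ for $a\le\varepsilon$. So the right-hand side of (7) tends to $0$. ■

**Corollary 1** *Under Assumption 1, $z_\sigma^{LD+}=z^{IP}$ in each of the following cases:*

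*(a) Assumption 2 holds, $\psi(a)=a$, and $\sigma\ge L$;*

*(b) every nonzero violation on $X$ is at least some $\underline\kappa>0$, as happens when $X$ is finite, and $\sigma\ge(z^{LD}-z^{IP})/\psi(\underline\kappa)$.*

**Proof.** Case (a) follows from (7). In case (b), treating feasible and infeasible points separately gives

$$z_\sigma^{LR+}(\lambda)\le\max\{z^{IP},\ z^{LR}(\lambda)-\sigma\psi(\underline\kappa)\}.$$

Now take the infimum over $\lambda$. ■

## 3 Comparison with Previous Results

The argument in [3] applies Sion's minimax theorem [12] to $F(\kappa,\lambda)-\sigma\psi(\kappa)$, where

$$F(\kappa,\lambda):=\sup\{cx+\lambda(b-Ax)\mid x\in K(\kappa)\}.$$

The required quasi-concavity in $\kappa$ is inferred from the monotonicity of $F(\cdot,\lambda)$. However, a monotone function minus a convex function need not be quasi-concave. In Example 1, take $N=2$, $\psi(a)=a$, $\sigma=1/2$ and $\lambda=0$. The difference then has values $0,-\tfrac14,\tfrac12$ at $\kappa=0,\tfrac12,1$.

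Most of the consequences drawn in [3] remain valid. Proposition 2 gives their strong duality result under (ii), for any norm, and under (iii). It also does so when (i) is strengthened to boundedness of the LP optimal set. Corollary 1(b) gives their finite penalty conclusion, including its threshold $\|c\|\Delta/\psi(\underline\kappa)$. Indeed, their $\Delta$ bounds the distance between feasible points and points of $\operatorname{conv}(X)\cap\{x\mid Ax=b\}$. For finite $X$, the maximum of $cx$ over the latter set is $z^{LD}$ by LP duality, so $z^{LD}-z^{IP}\le\|c\|\Delta$.

The work closest to Theorem 1 is that of Feizollahi, Ahmed and Sun [4]. For rational data, they characterize the dual through the convex hull of the lifted set

$$\{(x,w)\mid x\in X,\ w\ge\rho(b-Ax)\}.$$

Our $M(\kappa)$ is the slice of that hull at $w=\psi(\kappa)$, so we claim no novelty for the value formula in the rational case. Theorem 1 gives a version for arbitrary real data, together with the attainment and monotonicity asserted in [3]. Its separation step is the classical identification of a Lagrangian dual with a closed convexification; see [8, 11]. Our account of [4] rests on its abstract, later descriptions and recollection, and we do not claim that our proof is shorter than theirs. Subject to the same limitation, we know of no earlier counterexample to (2).

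Exactness of norm penalties for rational mixed integer programs goes back to Blair and Jeroslow [2], and its augmented Lagrangian form is in [4]. Bhardwaj, Narayanan and Pathapati [1] use estimates like (6) on the value function, and also consider a condition on recession directions. Peng, Kasimbeyli, Flores-Bazán and Yao [10] characterize exactness on finite unions of polyhedra without assuming rationality. Our Lemma 1 reduces the problem to such a union by the rounding argument familiar from Meyer's theorem [9]. The argument for Corollary 1(b) is standard and appears, with the continuous relaxation in place of $z^{LD}$, in [6, Theorem 21]. Irrational constraints like the one in Example 2 are a classical source of counterexamples in IP; see [9].

## 4 Conclusions and Future Work

Formula (2) charges a mixture for its largest violation, whereas the augmented Lagrangian dual charges its mean penalty. The formula is therefore only a lower bound on the dual value. Once this is corrected and a limit is allowed, the identity, its attainment and the decay of $\kappa(\sigma)$ have a short proof under the standing assumptions and Assumption 1. Example 2 shows that strong duality needs a further hypothesis. Assumption 2 is sufficient, and it would be useful to have a necessary and sufficient condition expressed directly in the constraint data.

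## Appendix

**Proof of Lemma 1.** The intersection of $X$ with a polytope is a finite union of polytopes, one for each value of the integer coordinates. So if $X$ is bounded we take $Y=X$.

Otherwise, let $r^1,\dots,r^k$ be integer generators of $V_0$. For $R'$ large enough, the points $x$ in question lie in the nonempty polyhedron

$$Q:=\{x\in X^{LP}\mid \|b-Ax\|_\infty\le R',\ |cx|\le R'\}.$$

Its recession cone is $V_0$, so $Q=P+V_0$ for some polytope $P$. Write $x=p+\sum_j\mu_jr^j$ with $p\in P$ and $\mu_j\ge0$, and put

$$y:=x-\sum_j\lfloor\mu_j\rfloor r^j.$$

Then $Ay=Ax$, $cy=cx$, and $y_i\in\mathbf Z$ for $i\in J$. Moreover, $y$ lies in the polytope $P':=P+\sum_j[0,1]r^j\subseteq X^{LP}$. Take $Y:=X\cap P'$. ■

**Proof of Lemma 2.** We first treat both parts together. Carathéodory's theorem, applied to the points $(y,\psi(v(y)))\in\mathbf R^{n+1}$, gives mixtures

$$x^q=\sum_{i=1}^{n+2}\alpha_i^qy_i^q,\qquad \sum_{i=1}^{n+2}\alpha_i^q\psi(v(y_i^q))\le\psi(\kappa_q).\tag{8}$$

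In part (a) we choose them with $v(y_i^q)\le\kappa_q$ for every $i$. Pass to a subsequence along which $\alpha_i^q\to\alpha_i$ for each $i$, and let $I:=\{i\mid\alpha_i>0\}$.

The affine function $s(y):=z^{LP}-cy-\bar\lambda(b-Ay)$ is nonnegative on $X$, and $\sum_i\alpha_i^qs(y_i^q)=s(x^q)$ is bounded. Together with (8), this shows that $s(y_i^q)$ and $v(y_i^q)$ are bounded for $i\in I$. Hence so is $cy_i^q$. By Lemma 1 and compactness of $Y$, along a further subsequence we have

$$(Ay_i^q,cy_i^q)\to(Ay_i,cy_i)\quad\text{for some }y_i\in X\qquad(i\in I).$$

Put

$$\bar x:=\sum_{i\in I}\alpha_iy_i,\qquad w:=\sum_{i\in I}\alpha_i\psi(v(y_i)).$$

By (8), $w\le\psi(\kappa)$, so $\bar x\in M(\kappa)$. In part (a) we also have $\bar x\in K(\kappa)$.

For the remaining indices, put $\beta_q:=\sum_{i\notin I}\alpha_i^q\to0$ and $r^q:=\sum_{i\notin I}\alpha_i^qy_i^q\ge0$. Since $Dr^q=\beta_qd$,

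$$(Dr^q,\ Ar^q,\ cr^q)\to(0,\ b-A\bar x,\ t-c\bar x).$$

A linear image of $\mathbf R^n_+$ is a finitely generated cone, and hence is closed. So there is $r\ge0$ with

$$Dr=0,\qquad A(\bar x+r)=b,\qquad c(\bar x+r)=t.\tag{9}$$

In particular,

$$u^q:=\sum_{i\notin I}\alpha_i^q(b-Ay_i^q)=\beta_qb-Ar^q\to-Ar.$$

*Case 1: $Ar=0$.* Finiteness of $z^{LP}$ gives $cr\le0$. Then $A\bar x=b$ and $c\bar x\ge t$ by (9), as required. This case occurs whenever all the violations $v(y_i^q)$ are bounded, since then $u^q\to0$. That settles part (a), and part (b) for bounded $X$.

*Case 2: $Ar\ne0$.* We are now in part (b) with rational matrices, and $\beta_q>0$ for large $q$. Let $\ell:=\lim_{a\to\infty}\psi(a)/a\in(0,\infty]$. By convexity of $\rho$,

$$\sum_{i\notin I}\alpha_i^q\psi(v(y_i^q))\ \ge\ \beta_q\,\psi(\|u^q\|/\beta_q)\ \to\ \ell\|Ar\|.$$

Taking limits in (8) gives

$$w+\ell\|Ar\|\le\psi(\kappa).\tag{10}$$

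Thus $\psi(\kappa)>0$ and $\ell<\infty$. Being convex and increasing with asymptotic slope $\ell$, the function $\psi$ is $\ell$-Lipschitz.

As $D$ is rational, the cone $H:=\{h\ge0\mid Dh=0\}$ has finitely many integer generators $h^j$. Write $r=\sum_j\mu_jh^j$ with $\mu_j\ge0$, and set $\Gamma:=\sum_j\|Ah^j\|$. Let $N$ be a positive integer. Rounding each $N\mu_j$ up or down expresses $Nr$ as a convex combination of integer vectors $p\in H$ with $\|Ap\|\le N\|Ar\|+\Gamma$. Divide the weights by $N$ and assign the remaining weight to the zero vector. This gives a convex combination

$$r=\sum_k\gamma_kp^k,\qquad p^k\in H\cap\mathbf Z^n,\qquad \sum_k\gamma_k\|Ap^k\|\le\|Ar\|+\Gamma/N.$$

The points $y_i+p^k$ belong to $X$. With weights $\alpha_i\gamma_k$ they form a mixture representing $\bar x+r$. By the Lipschitz property and (10), its mean penalty is at most

$$w+\ell\|Ar\|+\ell\Gamma/N\le\psi(\kappa)+\ell\Gamma/N.$$

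Fix $\theta\in(0,1)$. Since $x^0$ has zero penalty and $\psi(\kappa)>0$, taking $N$ large shows that $(1-\theta)(\bar x+r)+\theta x^0\in M(\kappa)$. This point satisfies $Ax=b$ by (9), so

$$g(\kappa)\ge(1-\theta)t+\theta cx^0.$$

Letting $\theta\downarrow0$ completes the proof. ■
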